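# OPTIMIZATION ON THE EUCLIDEAN UNIT SPHERE WITH FEW LINEAR AND QUADRATIC FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasserre proved that minimizing a function of $m$ linear forms on the unit sphere of $\mathbb R^n$ is equivalent to a problem in $m$ variables. We extend this reduction to $C^2$ functions of $m$ linear forms and $k\ge1$ normalized quadratic forms of arbitrary rank, with gradient at most $L$ in the quadratic arguments. For every $\varepsilon\in(0,1/2]$ there is a subspace $W$, the same for all such functions, of dimension $O_k\big((m+1)\,\varepsilon^{-(k-1)/2}\log^{(3k+1)/2}(1/\varepsilon)\big)$, independently of $n$. After an explicit perturbation of the objective of size at most $L\varepsilon$, the local minimizers and the second-order points on the sphere are exactly those of the problem restricted to $W$. Without perturbation, the global minimum and all local minima of depth larger than $L\varepsilon$ are preserved within $L\varepsilon$. Among reductions to a subspace, the order $m\log^2(1/\varepsilon)$ is optimal for $k=1$ and $m\ge1$, and the exponent $(k-1)/2$ is optimal for every $k\ge2$. A single cubic form can force a dimension proportional to $n$.

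## 1. Introduction

Many objectives on the unit sphere $\mathbb S^{n-1}$ depend on the variable only through a few linear and quadratic forms. For instance:

- The trust-region subproblem with active constraint involves one linear form and one quadratic form.
- A quadratic energy with a nonlinear low-rank term involves $m$ linear forms and one quadratic form.
- Products of quadratic forms, and least-squares formulations of systems of quadratic equations, involve several quadratic forms.

We therefore study

$$f^*=\min\{\,h(x):x\in\mathbb S^{n-1}\},\qquad h(x)=f(\ell x,\,q(x)),\tag{1.1}$$

where $\ell\in\mathbb R^{m\times n}$ and $q(x)=(x\cdot Q_1x,\dots,x\cdot Q_kx)$.

For $k=0$, Lasserre [11, Theorems 2.5 and 2.8] showed that (1.1) is equivalent to a problem on the unit ball of $\mathbb R^m$, with a correspondence between points satisfying the second-order necessary optimality conditions. In [12] he treated polytopes, and also polynomials that are close in mean square to a function of a few linear forms, leaving the uniform error analysis open. Levin, Kileel and Boumal [13] characterized the smooth maps that preserve local minima and stationarity. Song and Xia [17] obtained exact convex reformulations for few linear forms on the Stiefel manifold.

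The reduction in [11] reflects the invariance of $h$ under the rotations that fix the linear forms. One quadratic form with distinct eigenvalues destroys this invariance, and writing that form in terms of linear forms can require about $n$ of them.

For $k\ge1$, the closest results that we know are the following.

- The algorithms of Barvinok [3] and of Grigoriev and Pasechnik [10] are polynomial in $n$ for a fixed number of quadratic forms, but they do not remove the dependence on $n$. Barvinok [4] approximates the maximum of a special class of polynomials by restriction to a random subspace.
- For the trust-region subproblem ($k=m=1$, $f$ linear), Carmon and Duchi [6] give convergence rates for Krylov subspaces. Al Daas and Gould [1], using [5], show that away from the hard case the solutions lie near a subspace whose dimension is a product of two logarithms.
- Subspace methods for the smallest eigenvalue of a parametric matrix [14, 16] address the case $m=0$ with $f$ linear.

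To our knowledge, no dimension-free reduction was available that preserves the local minima of (1.1) for nonconvex $f$.

**Contribution.** We compare (1.1) with its restriction

$$f_W^*=\min\{\,h(w):w\in\mathbb S(W)\},\qquad \mathbb S(W):=\mathbb S^{n-1}\cap W,\tag{1.2}$$

to a subspace $W$. This is a problem of the same type, with the same $f$, in $\dim W$ variables. Let the quadratic forms be normalized, and let $f$ be $C^2$ with gradient at most $L$ in its last $k$ arguments. We assume no convexity, commutativity or spectral gap.

- We construct $W$, independent of $f$ and of dimension bounded independently of $n$, such that (1.2) is *exactly* equivalent to a perturbation of (1.1) of size at most $L\varepsilon$. The equivalence covers local minimizers, second-order necessary and sufficient conditions, and the topology of sublevel sets in any fixed range of degrees (Theorem 2.5).
- For the unperturbed problem, the global minimum and the local minima of depth larger than $L\varepsilon$ correspond within $L\varepsilon$ (Corollary 2.6).
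- We prove lower bounds on $\dim W$, and show that the result does not extend to cubic forms (Section 3).

For fixed $k$, the bounds on $\dim W$ are as follows.

| Quadratic forms | Sufficient | Necessary in the worst case |
|---|---|---|
| $k=1$, $m\ge1$ | $O(m\log^2\frac1\varepsilon)$ | $\Omega(m\log^2\frac1\varepsilon)$ |
| $2\le k\le4$, $m\ge1$ | $O(m\,\varepsilon^{-\frac{k-1}2}\log^{\frac{3k+1}2}\frac1\varepsilon)$ | $\Omega(m\,\varepsilon^{-\frac{k-1}2})$ |
| $k\ge2$, $m\ge0$ | $O((m+1)\,\varepsilon^{-\frac{k-1}2}\log^{\frac{3k+1}2}\frac1\varepsilon)$ | $\Omega(\varepsilon^{-\frac{k-1}2})$ |

The proofs borrow several ideas. The exponent $(k-1)/2$ is that of Dudley's approximation theorem [9], and we obtain it from the coverings of Arya, da Fonseca and Mount [2]. Approximating solutions of parametric linear systems by power series is standard [8], as is the use of eigenvectors at sampled parameters [16]. Exact penalization by a distance function is classical [7]. The classical penalty has the size of the Lipschitz constant of the objective, whereas ours is uniformly small. This is made possible by the residual estimate of Proposition 2.4.

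## 2. Main

### 2.1. Notation, definitions and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathscr E_i$ for the closed unit ball of $\mathbb R^i$. Let $V$ be the row space of $\ell$, so that $\dim V\le m$. For $c\in\mathbb R^k$ put $Q(c):=\sum_ic_iQ_i$. The orthogonal projector onto $W^\perp$ is denoted by $\Pi$. The arguments of $f$ are $(y,z)\in\mathbb R^m\times\mathbb R^k$.

**Assumption 2.1.** *(a) The $Q_i$ are real symmetric, and $\|Q(c)\|\le|c|$ for all $c$. Equivalently, $|q|\le1$ on $\mathbb S^{n-1}$.*

*(b) $f$ is $C^2$, and for some $L>0$, $|\nabla_zf(\ell x,q(x))|\le L$ for all $x\in\mathbb S^{n-1}$.*

Part (a) is a normalization, and (b) imposes no bound on the derivatives in $y$.

We denote by $\operatorname{grad}$ the Riemannian gradient on $\mathbb S^{n-1}$. The *index* of a critical point is the number of negative eigenvalues of the Riemannian Hessian. For a continuous function $g$ on a sphere, we say that $x$ satisfies **(SONC)** if

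$$\liminf_{x'\to x}\frac{g(x')-g(x)}{|x'-x|^2}\ge0,$$

and **(SOSC)** if this lower limit is positive. Where $g$ is $C^2$, these are the usual second-order necessary and sufficient conditions. In particular (SONC) then means "critical with index $0$".

A pair of spaces $Y\subset X$ is *$j$-connected* if, for $0\le i\le j$, every continuous map $(\mathscr E_i,\partial\mathscr E_i)\to(X,Y)$ is homotopic, relative to $\partial\mathscr E_i$, to a map into $Y$. For $j\ge1$ this implies that the path components of $Y$ and of $X$ are in bijection.

We use the following special case of the covering theorem of [2].

**Theorem 2.2** ([2, Theorem 1]). *Let $k\ge2$, let $K=-K\subset\mathbb R^k$ be a convex body, and let $0<\eta\le1$. Then $K$ is covered by at most $C_k\,\eta^{-(k-1)/2}$ sets $c_0+Z$, where each $Z=-Z$ is convex and $c_0+2Z\subset(1+\eta)K$. The constant $C_k$ depends only on $k$.*

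### 2.2. Optimality conditions

Fix an integer $j\ge1$ and put $J:=j+k+1$.

**Lemma 2.3.** *Let Assumption 2.1 hold and let $W\supset V$ be a subspace. Suppose that one of the following holds.*

*(a) The point $x\in\mathbb S(W)$ is critical for (1.2) with index at most $j$. In this case put $\rho:=-\frac12\operatorname{grad}h(x)$.*

*(b) The point $x\in\mathbb S^{n-1}\setminus W$ is critical for $h+\varphi(|\Pi\,\cdot|)$ on $\mathbb S^{n-1}$ with index at most $j$, where $\varphi$ is $C^2$ and nondecreasing. In this case put $s:=|\Pi x|$ and $\rho:=\frac{\varphi'(s)}{2s}\Pi x$.*

*Then, with $c:=\nabla_zf(\ell x,q(x))$, there is $\lambda\in\mathbb R$ such that*

$$(Q(c)-\lambda I)x+\rho\in V,\qquad\rho\in W^\perp,\qquad\rho\cdot x\ge0,\tag{2.1}$$

$$\text{the form }Q(c)-\lambda I\text{ has at most }J\text{ negative eigenvalues on }W\cap V^\perp.\tag{2.2}$$

*Proof.* We have $\nabla h(x)=\ell^T\nabla_yf+2Q(c)x$. Let $\lambda$ be the Lagrange multiplier of the constraint $|x|^2=1$. In case (a), $\nabla h(x)-2\lambda x=\operatorname{grad}h(x)$ lies in $W^\perp$. In case (b), $\nabla h(x)+2\rho=2\lambda x$. Both give (2.1).

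Let $v\in W\cap V^\perp$ be orthogonal to $x,Q_1x,\dots,Q_kx$. The derivative of $(\ell x,q(x))$ in the direction $v$ vanishes, and $\Pi x$ is constant in that direction. Hence the Hessian of the Lagrangian takes the value $2\,v\cdot(Q(c)-\lambda I)v$ at $v$. Such vectors $v$ form a subspace of codimension at most $k+1$ in $W\cap V^\perp$, and (2.2) follows. □

The next result says that a single small subspace controls all solutions of (2.1)–(2.2).

**Proposition 2.4.** *Let $k\ge1$, let Assumption 2.1(a) hold, and let $0<\omega\le1/2$. There is a subspace $W\supset V$ with*

$$\dim W\le C(k,j)\,(m+1)\,\omega^{-(k-1)/2}\log^{k+1}(1/\omega)$$

*such that every $(x,c,\lambda,\rho)$ with $|x|=1$ that satisfies (2.1)–(2.2) also satisfies*

$$|\rho|\le2|c|,\qquad\rho\cdot x\le8\omega|c|,\qquad\text{and}\quad|\rho|\le9\sqrt\omega\,|c|\ \text{ if }x\in W.\tag{2.3}$$

The proof is given in §5.1.

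### 2.3. Main result

For $0<\varepsilon\le1/2$ define

$$\omega:=\frac{\varepsilon}{500\log(1/\varepsilon)},\qquad p(s):=24\,\omega\log\Big(1+\frac s\omega\Big),\qquad h_\varepsilon(x):=h(x)+L\,p(|\Pi x|).\tag{2.4}$$

Then $\omega\le\varepsilon/324$. Moreover $\log(1+1/\omega)\le\log501+2\log(1/\varepsilon)\le11\log(1/\varepsilon)$, so $p(1)\le\varepsilon$. Therefore

$$h\le h_\varepsilon\le h+L\varepsilon\ \text{ on }\mathbb S^{n-1},\qquad h_\varepsilon=h\ \text{ on }\mathbb S(W).\tag{2.5}$$

**Theorem 2.5.** *Let $k,j\ge1$ and $0<\varepsilon\le1/2$, and let Assumption 2.1(a) hold. There is a subspace $W\supset V$, depending only on $\ell,Q_1,\dots,Q_k,j,\varepsilon$, with*

$$\dim W\le C(k,j)\,(m+1)\,\varepsilon^{-(k-1)/2}\log^{(3k+1)/2}(1/\varepsilon),\tag{2.6}$$

*such that the following hold for every $f$ and $L$ satisfying Assumption 2.1(b).*

*(i) Every critical point $w$ of (1.2) with index at most $j$, and in particular every (SONC) point of (1.2), satisfies $|\operatorname{grad}h(w)|\le L\sqrt\varepsilon$.*

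*(ii) Every critical point of $h_\varepsilon$ on $\mathbb S^{n-1}\setminus W$ has index larger than $j$.*

*(iii) A point $x\in\mathbb S^{n-1}$ satisfies (SONC) for $h_\varepsilon$ on $\mathbb S^{n-1}$ if and only if it lies in $W$ and satisfies (SONC) for (1.2). The same equivalence holds for (SOSC), for local minimizers and for global minimizers.*

*(iv) For every $a\in\mathbb R$, the pair $\{w\in\mathbb S(W):h(w)<a\}\subset\{x\in\mathbb S^{n-1}:h_\varepsilon(x)<a\}$ is $j$-connected.*

The proof is given in §5.2.

### 2.4. The unperturbed problem

A point $x$ is a *local minimizer of depth at least $\Delta>0$* if it minimizes $h$ on the connected component of $\{h<h(x)+\Delta\}$ that contains it. Sublevel sets are taken in $\mathbb S^{n-1}$ for (1.1) and in $\mathbb S(W)$ for (1.2).

**Corollary 2.6.** *Let Assumption 2.1 hold, let $W$ be as in Theorem 2.5, and let $\Delta>L\varepsilon$.*

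*(a) $f^*\le f_W^*\le f^*+L\varepsilon$.*

*(b) For every $x\in\mathbb S^{n-1}$ there is $w\in\mathbb S(W)$ with $\ell w=\ell x$ and $|q(w)-q(x)|\le\varepsilon$.*

*(c) Let $x$ be a local minimizer of (1.1) of depth at least $\Delta$. Then its component in $\{h<h(x)+\Delta\}$ contains a local minimizer $w$ of (1.2) of depth at least $\Delta-L\varepsilon$, with $h(x)\le h(w)\le h(x)+L\varepsilon$.*

*(d) Let $w$ be a local minimizer of (1.2) of depth at least $\Delta$. Then its component in $\{x\in\mathbb S^{n-1}:h(x)<h(w)+\Delta-L\varepsilon\}$ contains a local minimizer $x$ of (1.1) of depth at least $\Delta-L\varepsilon$, with $h(x)\le h(w)\le h(x)+L\varepsilon$.*

*Proof.* A continuous function on a sphere attains its minimum on each component of a strict sublevel set, and does so at a local minimizer. For $h_\varepsilon$ such a point lies in $W$, by Theorem 2.5(iii).

(a) This follows from (2.5) and Theorem 2.5(iii).

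(b) Apply (a) with $L=1$ to $f(y,z)=t\,|y-\ell x|^2+(|z-q(x)|^2+t^{-2})^{1/2}$. This gives $w_t\in\mathbb S(W)$ with value at most $\varepsilon+1/t$. Take a limit point as $t\to\infty$.

(c) Let $U$ be the component of $x$ in $\{h<h(x)+\Delta\}$. Let $U'\subset U$ be its component in $\{h_\varepsilon<h(x)+\Delta\}$, and let $w$ minimize $h_\varepsilon$ on $U'$. Then $w\in W$ and $h(x)\le h(w)\le h_\varepsilon(x)\le h(x)+L\varepsilon$. The component of $w$ in $\mathbb S(W)\cap\{h<h(w)+\Delta-L\varepsilon\}$ lies in $U'$, so $w$ minimizes $h$ on it.

(d) Let $U$ be the component in the statement. By (2.5) it lies in a component $U'$ of $\{h_\varepsilon<h(w)+\Delta\}$. By Theorem 2.5(iv), $U'\cap W$ is connected, so $h\ge h(w)$ on $U'\cap W$. The minimum of $h_\varepsilon$ on $U'$ is attained in $W$, and hence $h\ge h_\varepsilon-L\varepsilon\ge h(w)-L\varepsilon$ on $U$. A minimizer $x$ of $h$ on $U$ has the required properties. □

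Part (b) approximates the joint range of the forms itself, which need not be convex, and it preserves the linear forms exactly. Hence (a) also holds, with infima, for nonsmooth $f$ that are $L$-Lipschitz in $z$, and under arbitrary constraints on $\ell x$.

### 2.5. The cases $k=0$ and $k=1$

Let $k=0$ and $n\ge m+j+2$. Take any $W\supset V$ of dimension $m+j+2$. Conditions (2.1)–(2.2) force $\lambda\le0$ and $|\rho|^2=\lambda\,\rho\cdot x$, so $\rho=0$. Thus conclusions (i)–(iv) hold with this one subspace for all $\varepsilon$ at once, and $f_W^*=f^*$. The objective on $\mathbb S(W)$ then factors through the projection onto the unit ball of $V$, which is the reduction of [11]. For $k\ge1$, Theorem 3.1 shows that an error is unavoidable.

For $k=1$ the bound (2.6) is $O((m+1)\log^2(1/\varepsilon))$, and the construction in §5.1 is explicit. It uses the $J+1$ lowest and $J+1$ highest eigenvectors of the compression of $Q_1$ to $V^\perp$. To these it adds block rational Krylov spaces with $O(\log(1/\varepsilon))$ poles, each of multiplicity $O(\log(1/\varepsilon))$.

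## 3. Lower bounds

Call a subspace $W$ *$\varepsilon$-accurate* if $f_W^*\le f^*+\varepsilon$ for every linear $f(y,z)=b\cdot y+c\cdot z$ with $|c|\le1$. This is much weaker than the conclusion of Theorem 2.5.

**Theorem 3.1.** *Let $0<\varepsilon\le1/2$. In each case below there are $n$, $\ell$ and $Q_1,\dots,Q_k$ satisfying Assumption 2.1(a) such that every $\varepsilon$-accurate subspace obeys the stated bound. The constant $\beta_k>0$ depends only on $k$.*

*(a) For $k=1$ and $m\ge1$: $\ \dim W\ge\frac m2\big\lfloor\log^2(1/\varepsilon)/(18\pi^2)\big\rfloor$.*

*(b) For $k\ge2$ and $m\ge0$: $\ \dim W\ge\beta_k\,\varepsilon^{-(k-1)/2}$.*

*(c) For $2\le k\le4$ and $m\ge1$: $\ \dim W\ge\beta_k\,m\,\varepsilon^{-(k-1)/2}$.*

*Proof.* We first show that, for an $\varepsilon$-accurate $W$,

$$H=Q(c)-\lambda I\succeq\sigma I\succ0,\quad|c|\le1,\quad Hu\in V\quad\Longrightarrow\quad|\Pi u|^2\le\frac\varepsilon\sigma\,|u|^2.\tag{3.1}$$

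We may assume $|u|=1$. The objective $h(x)=c\cdot q(x)-2Hu\cdot x$ is admissible. On the sphere it satisfies $h(x)-h(u)=(x-u)\cdot H(x-u)\ge\sigma|x-u|^2$, which gives (3.1).

(a) Put $\kappa:=6\pi^2/\log(1/\varepsilon)$ and $N:=\lfloor\log^2(1/\varepsilon)/(18\pi^2)\rfloor$. We may assume $N\ge1$. Note that $e^{N\kappa}\le\varepsilon^{-1/3}$ and $N\kappa^2\le2\pi^2$. Let $\mu_i:=e^{-i\kappa}$ for $1\le i\le N$. On $\mathbb R^N\otimes\mathbb R^m$ take $Q_1=\operatorname{diag}(\mu)\otimes I$ and $V=(\sqrt{\mu_i})_i\otimes\mathbb R^m$. Consider the Toeplitz matrix

$$M_{il}:=\frac{\sqrt{\mu_i\mu_l}}{\mu_i+\mu_l}=\frac1{2\cosh((i-l)\kappa/2)}.$$

By Poisson summation, its symbol at $\theta\in[-\pi,\pi]$ equals

$$\frac\pi\kappa\sum_{t\in\mathbb Z}\frac1{\cosh(\pi(\theta+2\pi t)/\kappa)}\ \ge\ \frac\pi\kappa\,e^{-\pi^2/\kappa}.$$

Hence $\lambda_{\min}(M)^2\ge(\pi/\kappa)^2\varepsilon^{1/3}$.

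Each column $u$ of $M\otimes I$ satisfies $|u|^2\le N/4$ and $(Q_1+\mu_lI)u\in V$ for some $l$. Applying (3.1) with $\sigma=\mu_N\ge\varepsilon^{1/3}$ gives

$$(\pi/\kappa)^2\varepsilon^{1/3}\,(mN-\dim W)\le\|\Pi(M\otimes I)\|_F^2\le mN\cdot\frac N4\,\varepsilon^{2/3}.$$

Therefore $mN-\dim W\le mN/2$.

(b) Let $s_1,\dots,s_N$ be a maximal $\delta$-separated subset of $\mathbb S^{k-1}$. Then $N$ is at least $\delta^{-(k-1)}$ times a positive constant depending on $k$. Take $\delta=2\sqrt\varepsilon$, take $q(x)=\sum_ix_i^2s_i$ on $\mathbb R^N$, and let $\ell$ be arbitrary. On the sphere,

$$-s_l\cdot q(x)=-1+\tfrac12\sum_ix_i^2\,|s_i-s_l|^2\ge-1+2\varepsilon(1-x_l^2),$$

and the value $-1$ is attained at $e_l$. So $\mathbb S(W)$ contains a point with $x_l^2\ge1/2$, for each $l$. Hence $\dim W=\sum_l|(I-\Pi)e_l|^2\ge N/2$.

(c) Take $s_1,\dots,s_N$ as in (b), now with $\delta=C\sqrt\varepsilon$. On $\mathbb R^N\otimes\mathbb R^m$ let $Q(c)=\operatorname{diag}(c\cdot s_i)_i\otimes I$ and $V=\mathbf 1\otimes\mathbb R^m$. Put

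$$H_l:=(1+16\varepsilon)I-Q(s_l)\succeq16\varepsilon I,\qquad u_l:=\Big(\frac{16\varepsilon}{16\varepsilon+|s_i-s_l|^2/2}\Big)_i.$$

Then $H_l(u_l\otimes e_a)\in V$ for $1\le a\le m$.

At most $O(2^{t(k-1)})$ of the $s_i$ lie within distance $2^{t+1}\delta$ of $s_l$. Since $k\le4$, it follows that $\sum_{i\ne l}|s_i-s_l|^{-4}=O(\delta^{-4})$. So $|u_l-e_l|\le1/8$ when the constant $C$ is large enough. By (3.1), $|\Pi(e_l\otimes e_a)|\le\frac14\cdot\frac98+\frac18<\frac12$ for all $l$ and $a$. Hence $\dim W\ge3mN/4$. □

Quadratic forms cannot be replaced by cubic forms.

**Proposition 3.2.** *Let $h(x)=-\sum_ix_i^3$, so that $|h|\le1$ on $\mathbb S^{n-1}$. If a subspace $W$ meets the component of $\{h<-3/4\}$ containing each global minimizer, then $\dim W\ge9n/16$.*

*Proof.* Each $e_l$ is a global minimizer, with value $-1$. Since $\sum_ix_i^3\le\max_ix_i$ on the sphere, $\{h<-3/4\}$ lies in the union of the disjoint open caps $\{x_l>3/4\}$. So $W$ meets every cap, and $\dim W=\sum_l|(I-\Pi)e_l|^2\ge9n/16$. □

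Thus, for a single cubic form and $\varepsilon<1/4$, Corollary 2.6(c) fails for every subspace of dimension less than $9n/16$.

## 4. Conclusion

The reduction of [11] persists when finitely many quadratic forms of full rank enter the objective, at the price of an arbitrarily small uniform error. For one quadratic form, the required dimension is determined up to a constant factor. For $k\ge2$ a logarithmic gap remains between the upper and lower bounds, and for $k\ge5$ the joint dependence on $m$ and $\varepsilon$ is not determined. Our lower bounds concern restrictions to subspaces, and we have not studied the cost of computing $W$ when $k\ge2$.

## 5. Appendix

### 5.1. Proof of Proposition 2.4

Let $\mathcal A:=\operatorname{span}\{I,Q_1,\dots,Q_k\}$. Given a proper subspace $E\subset\mathbb R^n$, let $P$ be the orthogonal projector onto $E^\perp$, and let $A':=PA|_{E^\perp}$ be the compression of a matrix $A$.

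**Lemma 5.1.** *Let $D\in\mathbb N$, and let $A_0\in\mathcal A$ be such that $A_0'\succ0$ has condition number $\chi$. There is a subspace $U(E,A_0)\supset E$ of dimension at most $\big(1+k\binom{D+k}k\big)\dim E$ with the following property. If $A\in\mathcal A$ satisfies $-\zeta A_0'\preceq A'-A_0'\preceq\zeta A_0'$, and $Ax\in E$, then*

$$\operatorname{dist}(x,U(E,A_0))\le\sqrt\chi\,\zeta^{D+1}|x|.$$

*Proof.* Let $B:=P\big(\sum_iQ_iE\big)$, so that $\dim B\le k\dim E$. Extend $A_0$ to a basis $A_0,A_1,\dots,A_r$ of $\mathcal A$, where $r\le k$. For $\xi\in\mathbb R^r$ put $R(\xi):=\sum_{i\ge1}\xi_i(A_0')^{-1}A_i'$, and expand $R(\xi)^i=\sum_{|\alpha|=i}\xi^\alpha R_\alpha$. Define

$$U(E,A_0):=E+\sum_{|\alpha|\le D}R_\alpha(A_0')^{-1}B.$$

This subspace has the stated dimension.

Let $Ax\in E$ and $u:=Px$. Then $A'u=-PA(x-u)\in B$. Put $T:=I-(A_0')^{-1}A'$. It has the form $(1-\xi_0)I-R(\xi)$ for some $\xi_0$ and $\xi$, so

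$$u-T^{D+1}u=\sum_{i=0}^DT^i(A_0')^{-1}A'u\ \in\ U(E,A_0).$$

For the inner product defined by $A_0'$, the operator $T$ is self-adjoint and has norm at most $\zeta$. Hence $|T^{D+1}u|\le\sqrt\chi\,\zeta^{D+1}|u|$. □

If $\dim V^\perp\le J$, take $W=\mathbb R^n$; then $\rho=0$ and there is nothing to prove. Assume from now on that $\dim V^\perp\ge J+1$.

**Step 1: covering the multipliers.** For $i\in\{J,J+1\}$, let $\Lambda_i(c)$ be the sum of the $i$ smallest eigenvalues of the compression of $Q(c)$ to $V^\perp$. By Ky Fan's principle, it is the minimum of the trace of $Q(c)$ over $i$-dimensional subspaces of $V^\perp$. So $\Lambda_i$ is concave and positively homogeneous, and $|\Lambda_i(c)|\le i|c|$. Therefore

$$\gamma(c):=|c|-\frac1{4(2J+1)}\sum_{i\in\{J,J+1\}}\big(\Lambda_i(c)+\Lambda_i(-c)\big)$$

is a norm, and $|c|\le\gamma(c)\le\frac32|c|$. Let $K$ be its unit ball, and let $\eta:=\omega/(16(2J+1))$.

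For $k\ge2$, apply Theorem 2.2 and keep only the sets $c_0+Z$ that meet $\partial K$. For $k=1$, take the two points of $\partial K$ with $Z=\{0\}$. We call these sets *cells*. There are at most $C(k,j)\,\omega^{-(k-1)/2}$ of them.

Fix a cell, and pick $c_0+z_1\in\partial K$ with $z_1\in Z$. Convexity gives $1\le\frac12\gamma(c_0)+\frac12\gamma(c_0+2z_1)$, so $\gamma(c_0)\ge1-\eta$. For $z\in2Z$ it follows that

$$\gamma(c_0+z)+\gamma(c_0-z)-2\gamma(c_0)\le4\eta.$$

Every summand of $\gamma$ is convex. Hence, for $i\in\{J,J+1\}$,

$$2\Lambda_i(c_0)-\Lambda_i(c_0+z)-\Lambda_i(c_0-z)\le\omega.\tag{5.1}$$

Choose orthonormal eigenvectors $v_1,\dots,v_{J+1}$ for the $J+1$ smallest eigenvalues of the compression of $Q(c_0)$ to $V^\perp$. Put $F_i:=\operatorname{span}(v_1,\dots,v_i)$, and let $t_i(c)$ be the trace of $Q(c)$ on $F_i$. The function $t_i$ is linear, it satisfies $t_i\ge\Lambda_i$, and equality holds at $c_0$. The left side of (5.1) is therefore the sum of the values of $t_i-\Lambda_i$ at $c_0+z$ and $c_0-z$. Thus

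$$0\le t_i-\Lambda_i\le\omega\quad\text{on }c_0+2Z,\qquad i\in\{J,J+1\}.\tag{5.2}$$

Define

$$E:=V\oplus F_J,\qquad\nu(c):=t_{J+1}(c)-t_J(c)=v_{J+1}\cdot Q(c)v_{J+1},\qquad H(c):=Q(c)+(\omega-\nu(c))I.$$

For a unit vector $v\in E^\perp$ and $c\in c_0+2Z$, Ky Fan's principle and (5.2) give $t_J(c)+v\cdot Q(c)v\ge\Lambda_{J+1}(c)\ge t_{J+1}(c)-\omega$. Also $|\nu(c)|\le|c|\le1+\eta$. Hence

$$0\preceq H(c)'\preceq3I\quad\text{on }c_0+2Z.\tag{5.3}$$

Since $H$ is affine in $c$, applying (5.3) at $c_0\pm2(c-c_0)$ yields

$$-\tfrac12H(c_0)'\preceq H(c)'-H(c_0)'\preceq\tfrac12H(c_0)'\qquad\text{for }c\in c_0+Z.\tag{5.4}$$

**Step 2: the subspace.** Let $D$ be the least integer with $7\cdot2^{-D}/\sqrt\omega\le\omega^2/16$. Let $W$ be the sum, over all cells, of the following subspaces:

- $F_{J+1}$;
- $U(E,I)$;
- $U(E,H(c_0)+2^i\omega I)$, for every integer $i\ge0$ with $2^i\omega<12$.

Each cell contributes $O(\log(1/\omega))$ subspaces, each of dimension $O((m+J)D^k)$. This gives the bound on $\dim W$.

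We claim that, for every cell, every $c\in c_0+Z$, every $\tau\ge\omega$ and $A:=H(c)+\tau I$,

$$A\hat x\in E\quad\Longrightarrow\quad(1+\tau)\,|\Pi\hat x|\le\frac{\omega^2}{16}\,|\hat x|.\tag{5.5}$$

If $\tau\le6$, choose $\tau_0=2^i\omega\in[\tau,2\tau)$ and put $A_0=H(c_0)+\tau_0I$. By (5.3) and (5.4), Lemma 5.1 applies with $\zeta=1/2$ and $\chi\le4/\omega$. It gives $(1+\tau)|\Pi\hat x|\le7\cdot2^{-D}\omega^{-1/2}|\hat x|$.

If $\tau>6$, apply Lemma 5.1 to $A/\tau$ with $A_0=I$ and $\zeta=3/\tau$. It gives $(1+\tau)|\Pi\hat x|\le\frac72\,2^{-D}|\hat x|$. This proves (5.5).

**Step 3: the estimates.** Let $(x,c,\lambda,\rho)$ satisfy (2.1)–(2.2), with $|x|=1$. Since $\dim(W\cap V^\perp)>J$, (2.2) gives $\lambda\le|c|$. Taking the scalar product of (2.1) with $\rho$, we get

$$|\rho|^2=-\rho\cdot Q(c)x+\lambda\,\rho\cdot x\le2|c|\,|\rho|.$$

This is the first inequality of (2.3), and it settles the case $c=0$.

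If $c\ne0$, divide $(c,\lambda,\rho)$ by $\gamma(c)\le\frac32|c|$. It then suffices to prove, for $c\in\partial K$, that

$$\rho\cdot x\le5\omega,\qquad\text{and}\quad|\rho|\le6\sqrt\omega\ \text{ if }x\in W.\tag{5.6}$$

Here $|c|\le1$ and $|\rho|\le2$. Fix a cell containing $c$.

The space $F_{J+1}\subset W\cap V^\perp$ has dimension $J+1$. By (2.2), it contains a unit vector $v$ with $v\cdot Q(c)v\ge\lambda$. Splitting the trace over $v$ and its orthogonal complement in $F_{J+1}$, and using (5.2), we obtain

$$t_{J+1}(c)\ge\lambda+\Lambda_J(c)\ge\lambda+t_J(c)-\omega.$$

Hence $\tau:=\nu(c)-\lambda+2\omega\ge\omega$. The matrix

$$A:=Q(c)-\lambda I+3\omega I=H(c)+\tau I$$

satisfies $A'\succeq\omega I$ by (5.3).

Define $d\in E^\perp$ by $A'd=PAx$, and put $\hat x:=x-d$, so that $A\hat x\in E$. Since $V\subset E\subset W$, (2.1) gives

$$A'd=3\omega Px-\rho.\tag{5.7}$$

Therefore $|\hat x|\le1+(3\omega+2)/\omega\le4/\omega$, and (5.5) gives $(1+\tau)|\Pi\hat x|\le\omega/4$.

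Let $\alpha:=d\cdot A'd\ge\omega|d|^2$. Take the scalar product of (5.7) with $d=x-\hat x$:

$$\alpha+\rho\cdot x=3\omega\,x\cdot d+\rho\cdot\Pi\hat x\ \le\ 3\sqrt{\omega\alpha}+\frac\omega2\ \le\ \frac\alpha2+5\omega.$$

As $\alpha$ and $\rho\cdot x$ are nonnegative, $\rho\cdot x\le5\omega$ and $\alpha\le10\omega$.

If $x\in W$, then $\Pi Px=\Pi x=0$ and $\Pi d=-\Pi\hat x$. Applying $\Pi$ to (5.7) gives $\rho=-\Pi H(c)'d+\tau\Pi\hat x$. By (5.3), $|H(c)'d|^2\le3\,d\cdot H(c)'d\le3\alpha$. So $|\rho|\le\sqrt{30\omega}+\omega/4\le6\sqrt\omega$. This proves (5.6). □

### 5.2. Proof of Theorem 2.5

Take $W$ from Proposition 2.4, with $\omega$ as in (2.4). This gives (2.6). We may assume $W\ne\mathbb R^n$.

*Proof of (i).* By Lemma 2.3(a) and (2.3), $|\operatorname{grad}h(w)|=2|\rho|\le18L\sqrt\omega\le L\sqrt\varepsilon$.

*Proof of (ii).* Suppose that $x\notin W$ is critical for $h_\varepsilon$ with index at most $j$, and let $s=|\Pi x|$. Apply Lemma 2.3(b) with $\varphi=Lp$. Then $|\rho|=Lp'(s)/2$ and $\rho\cdot x=Ls\,p'(s)/2$. By (2.3), $p'(s)\le4$ and $s\,p'(s)\le16\omega$. Hence $(s+\omega)p'(s)\le20\omega$. But (2.4) gives $(s+\omega)p'(s)=24\omega$, a contradiction.

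*Proof of (iii).* Near $\mathbb S(W)$, write $x=\cos\theta\,w+\sin\theta\,u$ with $w\in\mathbb S(W)$, $u\in\mathbb S(W^\perp)$ and $\theta=\arcsin|\Pi x|$. Since $\ell u=0$, the right derivative of $h_\varepsilon$ in $\theta$ at $\theta=0$ is

$$2\,u\cdot Q(c)w+Lp'(0)\ge22L,\qquad\text{where }c=\nabla_zf(\ell w,q(w)).$$

By compactness there is $\theta_0\in(0,\pi/4)$ such that

$$\partial_\theta h_\varepsilon\ge L,\quad\text{and hence}\quad h_\varepsilon(x)\ge h(w)+L\theta,\qquad\text{for }0\le\theta\le\theta_0.\tag{5.8}$$

Each of the four properties in (iii) implies (SONC). By (ii), no point outside $W$ has any of them for $h_\varepsilon$. In particular the minimum of $h_\varepsilon$ is $f_W^*$, which settles the case of global minimizers.

At a point $w^*\in\mathbb S(W)$, each property of $h_\varepsilon$ passes to its restriction, which is $h|_{\mathbb S(W)}$. For the converse, let $x$ be near $w^*$. Then $w$ is the point of $\mathbb S(W)$ nearest to $x$, so

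$$|w-w^*|\le2|x-w^*|,\qquad|x-w^*|\le|w-w^*|+\theta.$$

Together with (5.8), the first inequality transfers (SONC) and local minimality from (1.2) to $h_\varepsilon$. The second transfers (SOSC).

*Proof of (iv).* We use the standard gradient-flow argument of Morse theory [15]. Let $i\le j$, and let $\psi:\mathscr E_i\to\{h_\varepsilon<a\}$ be continuous with $\psi(\partial\mathscr E_i)\subset W$. Put $\delta:=a-\max h_\varepsilon\circ\psi>0$. Define

$$\mathcal T:=\{\theta<\theta_0\},\qquad\mathcal M:=\{\theta\ge\theta_0/2\}.$$

The function $h_\varepsilon$ is $C^2$ near the compact set $\mathcal M$. Choose a smooth Morse function $g$ on $\mathbb S^{n-1}$ that is $C^2$-close to $h_\varepsilon$ on $\mathcal M$. By (5.8), by (ii) and by compactness, we can arrange that:

- $|g-h_\varepsilon|<\delta/4$ on $\mathcal M$;
- $\partial_\theta g>0$ for $\theta_0/2\le\theta\le\theta_0$;
- every critical point of $g$ in $\mathcal M$ has index larger than $j$.

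Consider the flow of $-\kappa\operatorname{grad}g$, where $\kappa$ is smooth, positive on the interior of $\mathcal M$ and zero elsewhere. The flow fixes $\mathbb S(W)$. Along each trajectory, $h_\varepsilon$ exceeds its initial value by less than $\delta/2$. Also $\theta$ is nonincreasing in $\mathcal T$, so $\mathcal T$ is forward invariant.

A trajectory that never enters $\mathcal T$ converges to one of the finitely many critical points of $g$ in $\mathcal M$. The stable manifolds of these points are disjoint from $\mathcal T$ and have codimension larger than $j\ge i$. A neighborhood of $\partial\mathscr E_i$ is mapped by $\psi$ into $\mathcal T$. So by transversality, an arbitrarily small homotopy of $\psi$ relative to $\partial\mathscr E_i$ makes its image avoid these stable manifolds. We take this homotopy inside $\{h_\varepsilon<a-\delta/2\}$.

Every point of the new image eventually enters the open, forward invariant set $\mathcal T$. By compactness, the flow carries the whole image into $\mathcal T$ in finite time, and it stays in $\{h_\varepsilon<a\}$. Finally, decrease $\theta$ linearly to $0$. By (5.8) this does not increase $h_\varepsilon$, and it ends in $\{w\in\mathbb S(W):h(w)<a\}$. All three homotopies fix $\partial\mathscr E_i$. □
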